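\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\iv}{^{-1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Short Proof of Optimal Multi-Splitting Preconditioning
for Block Tridiagonal Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block tridiagonal positive definite linear systems are a main cost in parallel solvers for optimal control problems (OCPs). Yang, Ohtsuka, Plancher, and Jones proposed a one-parameter family of polynomial preconditioners for these systems and singled out one member as having the fewest distinct eigenvalues and the narrowest spectrum range. We give a short, self-contained proof. We first show that the iteration matrix of the family is $(1-a)J+aJ^2$, where $a$ is the parameter and $J$ is the block Jacobi iteration matrix. We then read positive definiteness and optimality off this quadratic. We finally make the claim about the range precise. It always holds for the enclosing interval computed in the original proof. For the interval between the extreme eigenvalues it can fail when the number of blocks and the polynomial order are both even, and we determine exactly when.
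\end{abstract}

\section{Introduction}
Eliminating the primal variables from the optimality conditions of an OCP leaves a linear system with a symmetric positive definite block tridiagonal matrix. On a GPU, such systems can be solved by the Preconditioned Conjugate Gradient (PCG) method~\cite{adabag}. This calls for preconditioners that cluster the spectrum and can be applied in parallel.

Block Jacobi polynomials~\cite{dubois,adams} and stair preconditioners~\cite{lu,bu} serve both needs. Yang et al.~\cite{yang} joined them in one family, and their main theorem~\cite[Thm.~3.2]{yang} identifies its optimal member. Their proof, the only one known to us, works with eigenvectors. It imports relations between the eigenvectors of the two stair splittings from~\cite{bu}, solves for an ansatz, accounts for zero eigenvalues separately, and locates the extrema of two functions by a case analysis.

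We replace these steps with one matrix identity. Its ingredients are known: the inverse of a stair matrix~\cite{lu}, \cite[Eq.~(12)]{bu} and the telescoping of a truncated Neumann series~\cite{dubois,adams}. We combine it with the $\pm$ pairing of Jacobi eigenvalues~\cite{young}. The closest earlier statement is a footnote in~\cite{yang}, which observes that $m$ steps of the optimal member equal $2m$ steps of block Jacobi. Our identity extends that observation to the whole family.

The contributions of this note are:
(1) A proof of the optimality theorem and its two companions~\cite[Thms.~3.1--3.3]{yang} that uses only elementary linear algebra, with no eigenvector computation, calculus, or genericity assumption;
(2) A counterexample to the literal statement about the spectrum range, and the exact condition under which that statement holds;
and (3) A proof that the same member always minimizes the condition number.

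\section{Preliminaries}
\subsection{Symmetric positive definite block tridiagonal matrix}
Throughout, $A$ is an s.p.d.\ block tridiagonal matrix\footnote{\textit{Notation:} We write s.p.d.\ for symmetric positive definite, $\sigma(\cdot)$ for the set of eigenvalues, and $\rho(\cdot)$ for the spectral radius. A finite set $S$ has $\#S$ elements, and an interval $\cI$ has length $|\cI|$. The $m$-norm of a vector is $\|x\|_m=(\sum_i|x_i|^m)^{1/m}$.} with $N$ diagonal blocks $D_k\in\mathbb{R}^{n\times n}$ and superdiagonal blocks $O_k$. All proofs are for general $N$. For illustration, $N=3$ gives
\begin{equation}
A=\begin{bmatrix} D_1&O_1&\\ O_1\tp&D_2&O_2\\ &O_2\tp&D_3\end{bmatrix}.
\end{equation}
The blocks $O_k$ are allowed to be singular.

\subsection{Splittings of s.p.d.\ block tridiagonal matrix}
The family is built from three splittings of $A$.

\begin{definition}
The \emph{diagonal} splitting is $A=B_d-C_d$ with $B_d\coloneqq\operatorname{diag}(D_1,\dots,D_N)$. Its iteration matrix is the block Jacobi matrix $J\coloneqq B_d\iv C_d$.
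\end{definition}

Every nonzero block of $C_d$ has one odd and one even index. Hence $C_d=C_l+C_r$, where $C_l$ keeps the blocks in odd rows and even columns, and $C_r=C_l\tp$ keeps the others.

\begin{definition}[\cite{lu}]
The \emph{left and right stair} splittings are $A=B_l-C_l=B_r-C_r$, with $B_l\coloneqq B_d-C_r$ and $B_r\coloneqq B_d-C_l$.
\end{definition}

The following facts are classical~\cite{young}. We include the proof.

\begin{lemma}\label{lem:J}
$J$ is similar to the symmetric matrix $K\coloneqq B_d^{-1/2}C_dB_d^{-1/2}$, and
\begin{enumerate}
\item $\sigma(J)=-\sigma(J)\subset(-1,1)$.
\item $\operatorname{rank}J\le 2\lfloor N/2\rfloor n$. In particular, $0\in\sigma(J)$ if $N$ is odd.
\end{enumerate}
\end{lemma}
\begin{proof}
$B_d$ is s.p.d.\ and $J=B_d^{-1/2}KB_d^{1/2}$. Since $I-K=B_d^{-1/2}AB_d^{-1/2}$ is s.p.d., all eigenvalues of $J$ are less than $1$. Conjugation by $\operatorname{diag}(I,-I,I,\dots)$ turns $J$ into $-J$, which gives Point 1). Point 2) holds because $C_l=C_r\tp$ has at most $\lfloor N/2\rfloor n$ nonzero columns.
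\end{proof}

We denote the nonnegative half of $\sigma(J)$ and its ends by
\begin{equation}
\Lambda\coloneqq\sigma(J)\cap[0,1),\quad s\coloneqq\min\Lambda,\quad r\coloneqq\max\Lambda .
\end{equation}

\section{m-step preconditioners as Jacobi polynomials}
In this section, we first recall the family of~\cite{yang} and express it through $J$. We then deduce positive definiteness and optimality. We conclude with general polynomial coefficients.

\subsection{Parametric multi-splitting family}
The multi-splitting~\cite{oleary} studied in~\cite{yang} gives weight $a$ to each stair splitting and weight $b=1-2a$ to the diagonal one:
\begin{equation}
\begin{aligned}
G_a&\coloneqq a(B_l\iv+B_r\iv)+bB_d\iv,\\
H_a&\coloneqq a(B_l\iv C_l+B_r\iv C_r)+bB_d\iv C_d.
\end{aligned}
\end{equation}
Its admissible set $\mathcal{C}_g$ is given by $a\ge0$ and $b\ge-1$, that is, $a\in[0,1]$. We assume this from now on and fix an integer $m\ge1$. The inverse of the $m$-step preconditioner and the preconditioned matrix are
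\begin{equation}
M_a\iv\coloneqq(I+H_a+\dots+H_a^{m-1})G_a,\quad P_a\coloneqq M_a\iv A.
\end{equation}
The values $a=0,\frac12,1$ correspond to the block Jacobi, additive stair, and symmetric stair preconditioners~\cite{bu}.

\subsection{Spectrum analysis}
Everything that follows rests on the next lemma. Let
\begin{equation}
p_a(t)\coloneqq(1-a)t+at^2=1-(1+at)(1-t).
\end{equation}

\begin{lemma}\label{lem:key}
We have $G_a=(I+aJ)B_d\iv$, $H_a=p_a(J)$, and $P_a=I-p_a(J)^m$. Consequently,
\begin{equation}\label{eq:spec}
\sigma(P_a)=\{\,1-p_a(\pm t)^m : t\in\Lambda\,\}.
\end{equation}
\end{lemma}
\begin{proof}
Put $L=B_d\iv C_l$ and $R=B_d\iv C_r$, so that $L+R=J$. The nonzero blocks of $L$ lie in odd rows and even columns, so $L^2=0$. Likewise $R^2=0$. Hence $B_l=B_d(I-R)$ and $B_r=B_d(I-L)$ have the inverses
\[
B_l\iv=(I+R)B_d\iv,\qquad B_r\iv=(I+L)B_d\iv .
\]
As $2a+b=1$, this gives $G_a=(I+aJ)B_d\iv$. Each of the three splittings satisfies $B\iv C=I-B\iv A$, so
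\[
H_a=I-G_aA=I-(I+aJ)(I-J)=p_a(J).
\]
Finally, $P_a=(I+H_a+\dots+H_a^{m-1})(I-H_a)=I-H_a^m$.
\end{proof}

The number $p_a(\pm t)$ is a convex combination of $\pm t$ and $t^2$. Hence $p_a$ is strictly increasing on $[0,1]$, and for $t\in[0,1]$,
\begin{equation}\label{eq:p}
|p_a(\pm t)|\le t,\qquad p_a(-t)\le t^2\le p_a(t).
\end{equation}

\begin{remark}\label{rmk:lambda}
The analysis in~\cite{yang} is phrased through the eigenvalues $\lambda$ of $B_l\iv C_l=L+RL$. With the odd blocks listed first,
$J=\begin{bsmallmatrix}0&X\\Y&0\end{bsmallmatrix}$,
$J^2=\begin{bsmallmatrix}XY&0\\0&YX\end{bsmallmatrix}$, and
$L+RL=\begin{bsmallmatrix}0&X\\0&YX\end{bsmallmatrix}$.
So the nonzero $\lambda$ are the numbers $t^2$ with $0\ne t\in\Lambda$, and $\lambda_{max}=r^2$. The functions $f_{a\pm}(\lambda)$ of~\cite{yang} equal $p_a(\pm\sqrt\lambda)$. This dictionary serves only to compare statements.
\end{remark}

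\subsection{Symmetric positive definiteness analysis}
We next recover~\cite[Thm.~3.1]{yang}, by which every member of the family can be used in PCG.

\begin{theorem}\label{thm:spd}
For all $a\in[0,1]$, we have $\rho(H_a)<1$, and both $G_a$ and $M_a\iv$ are s.p.d.
\end{theorem}
\begin{proof}
By~\eqref{eq:p}, $|p_a|<1$ on $(-1,1)$, so $\rho(H_a)<1$. For the same reason, the polynomial
\[
q(t)\coloneqq(1+at)\sum_{j=0}^{m-1}p_a(t)^j=\frac{1-p_a(t)^m}{1-t}
\]
is positive on $(-1,1)$. Hence $M_a\iv=q(J)B_d\iv=B_d^{-1/2}q(K)B_d^{-1/2}$ is s.p.d. The case $m=1$ is $G_a$.
\end{proof}

\subsection{Optimal case \texorpdfstring{$a=1$, $b=-1$}{a=1, b=-1}}
The main theorem of~\cite{yang} asserts that $a=1$ gives the fewest distinct eigenvalues and the shortest spectral interval. Two intervals have to be distinguished:
\begin{equation}
\begin{aligned}
\cI_a&\coloneqq[\min\sigma(P_a),\,\max\sigma(P_a)],\\
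\cE_a&\coloneqq\{1-p_a(t)^m:|t|\le r\}\supseteq\cI_a .
\end{aligned}
\end{equation}
The statement in~\cite{yang} names $\cI_a$. Its proof lets $\lambda$ range from $\lambda_{max}$ all the way down to $0$, and therefore computes the enclosure $\cE_a$ (see Remark~\ref{rmk:lambda}). The next theorem settles both readings for every $A$ and $m$.

\begin{theorem}\label{thm:main}
The choice $a=1$ has the following properties.
\begin{enumerate}
\item $\#\sigma(P_1)=\#\Lambda\le\#\sigma(P_a)$ for all $a\in[0,1]$.
\item $\cE_1\subseteq\cE_a$ for all $a\in[0,1]$. If $N$ or $m$ is odd, then also $\cI_1\subseteq\cI_a$.
\item If $m$ is even, then $|\cI_1|\le|\cI_a|$ holds for all $a\in[0,1]$ if and only if $r=s$ or $r^m+s^m\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Point 1).} The map $t\mapsto1-p_a(t)^m$ is injective on $\Lambda$, so~\eqref{eq:spec} has at least $\#\Lambda$ elements. It has exactly that many for $a=1$, because $p_1(t)=t^2$ is even.

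\emph{Point 2).} We have
\[
\cE_1=[1-r^{2m},\,1],\qquad \cI_1=[1-r^{2m},\,1-s^{2m}].
\]
Both $\cE_a$ and $\cI_a$ contain $1-p_a(r)^m$, which is at most $1-r^{2m}$ by~\eqref{eq:p}. On the other side, $\cE_a$ contains $1$ and $\cI_a$ contains $1-p_a(-s)^m$. The last number is at least $1-s^{2m}$: by~\eqref{eq:p} if $m$ is odd, and because $s=0$ if $N$ is odd.

\emph{Point 3).} Here $|\cI_0|=r^m-s^m$ and $|\cI_1|=(r^m+s^m)|\cI_0|$. So the condition says that $|\cI_1|\le|\cI_0|$, and it is necessary. Suppose that it holds, and put $\ell=|\cI_1|^{1/m}$. Then $\|(\ell,s)\|_m\le r$ and $\|(\ell,s^2)\|_m=r^2$. Averaging these two vectors with weights $1-a$ and $a$, the triangle inequality gives $\|(\ell,p_a(s))\|_m\le p_a(r)$. Therefore
\[
|\cI_1|=\ell^m\le p_a(r)^m-p_a(s)^m\le|\cI_a|. \qedhere
\]
\end{proof}

The condition in Point 3) can fail, as Section~\ref{sec:examples} shows. The following complement, which is not needed above, shows that $a=1$ is still optimal once the range is measured by a ratio. It also treats the clause, found in the revised version of~\cite{yang}, that only $a=0$ with even $m$ ties in Point 1). That clause holds up to at most one exceptional value of $a$.

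\begin{proposition}\label{prop:extra}
Let $\kappa_a\coloneqq\max\sigma(P_a)/\min\sigma(P_a)$.
\begin{enumerate}
\item $\kappa_1\le\kappa_a$ for all $a\in[0,1]$.
\item Suppose that $J\ne0$, and let $\tau$ be its least positive eigenvalue. Then $\#\sigma(P_0)=\#\Lambda$ if and only if $m$ is even. If $0<a<1$ and $\#\sigma(P_a)=\#\Lambda$, then $J$ is singular and $a=1/(1+\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Parametric polynomial preconditioner}
We finish with the eigenvalue count of~\cite[Thm.~3.3]{yang}. As in the revised version of that paper, it is an upper bound; the example $A=I$ shows that equality cannot always hold.

\begin{theorem}\label{thm:alpha}
For all real $\alpha_1,\dots,\alpha_{m-1}$, the matrix
\[
(I+\alpha_1H_1+\dots+\alpha_{m-1}H_1^{m-1})G_1A
\]
has at most $\#\Lambda$ distinct eigenvalues. Moreover, $\#\Lambda\le Nn/2$ for even $N$ and $\#\Lambda\le\lfloor N/2\rfloor n+1$ for odd $N$. These two bounds are attained if $J$ has $\lfloor N/2\rfloor n$ distinct positive eigenvalues.
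\end{theorem}
\begin{proof}
The matrix is a polynomial in $J^2$, since $H_1=J^2$ and $G_1A=I-J^2$. This gives the first claim. By Lemma~\ref{lem:J}, $J$ has at most $\lfloor N/2\rfloor n$ positive eigenvalues, and equally many negative ones. For odd $N$, the set $\Lambda$ also contains $0$. For even $N$, it contains $0$ only if there are fewer than $Nn/2$ positive eigenvalues.
\end{proof}

\section{Numerical examples}\label{sec:examples}
In this section, we show that the two exceptions found above do occur. All values follow by hand from~\eqref{eq:spec}.

\subsection{Spectrum range}
Take $N=n=m=2$, $D_1=D_2=I$, and $O_1=\operatorname{diag}(0.9,0.8)$. The matrix $A$ has eigenvalues $1\pm0.9$ and $1\pm0.8$, so it is s.p.d., with $r=0.9$ and $s=0.8$. Table~\ref{tab:example} shows that $\cI_0$ is shorter than $\cI_1$. Thus Point 2) of~\cite[Thm.~3.2]{yang} is false if read literally, although $a=1$ still has the shorter enclosure and the smaller condition number.

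\begin{table}[!h]
\centering
\caption{Spectrum of $P_a$ for $r=0.9$, $s=0.8$, $m=2$}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
$a$ & $\sigma(P_a)$ & $|\cI_a|$ & $|\cE_a|$ & $\kappa_a$\\
\hline
$0$ & $\{0.19,\ 0.36\}$ & $0.17$ & $0.81$ & $\approx1.89$\\
\hline
$1$ & $\{0.3439,\ 0.5904\}$ & $0.2465$ & $0.6561$ & $\approx1.72$\\
\hline
\end{tabular}
\end{table}

Such examples exist for all even $N$ and $m$. Choose $O_1=\operatorname{diag}(r,s)$ with $0<s<r<1$ and $r^m+s^m>1$, and take the direct sum of $N/2$ copies of the resulting matrix. The strict inequalities survive small perturbations of the blocks, so the failure is not caused by degeneracy.

\subsection{Number of distinct eigenvalues}
Take $N=3$, $n=1$, $D_k=1$, $O_1=0.3$, and $O_2=0.4$. Then $\sigma(J)=\{0,\pm\frac12\}$. For $a=\frac23$, the polynomial $p_a$ maps this set onto $\{0,\frac13\}$. Hence $P_{2/3}$ and $P_1$ both have two distinct eigenvalues for every $m$. This is the exceptional tie in Proposition~\ref{prop:extra}.

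\section{Conclusion}
We show that the multi-splitting of~\cite{yang} is a weighted average of one and two block Jacobi steps. Positive definiteness, the eigenvalue count, and the optimality of the symmetric stair choice then follow from comparing $t$ with $t^2$. The same viewpoint gives the exact scope of the claim about the spectrum range and shows that the condition number is always minimized at $a=1$.

Our comparison between members of the family keeps $m$ fixed and all $\alpha_i$ equal to one. Optimizing $a$, $m$, and $\{\alpha_i\}$ jointly under a given computational budget is left for future work.

\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:extra}}
\begin{proof}
\emph{Point 1).} Put $c=1/\kappa_1=(1-r^{2m})/(1-s^{2m})\in(0,1]$. Then
\[
\frac{1-r^m}{1-s^m}=c\,\frac{1+s^m}{1+r^m}\le c .
\]
With $u=(1-c)^{1/m}$ and $v=c^{1/m}$, this inequality and the definition of $c$ read
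\[
\|(u,vs)\|_m\le r,\qquad \|(u,vs^2)\|_m=r^2 .
\]
Averaging as in Theorem~\ref{thm:main} gives $\|(u,v\,p_a(s))\|_m\le p_a(r)$, that is, $1-p_a(r)^m\le c\,(1-p_a(s)^m)$. Both $1-p_a(r)^m$ and $1-p_a(s)^m$ are eigenvalues of $P_a$, and all eigenvalues of $P_a$ are positive. Hence $\kappa_a\ge1/c$.

\emph{Point 2).} By~\eqref{eq:spec}, $\#\sigma(P_a)=\#\Lambda$ if and only if, for every $t\in\Lambda$, the number $p_a(-t)^m$ belongs to $V\coloneqq\{p_a(w)^m:w\in\Lambda\}$. For $a=0$, this is true when $m$ is even. It is false when $m$ is odd, because $(-\tau)^m<0$.

For $0<a<1$, we have $|p_a(-\tau)|<p_a(\tau)$, while every nonzero element of $V$ is at least $p_a(\tau)^m$. So $p_a(-\tau)^m\in V$ forces $0\in\Lambda$ and $p_a(-\tau)=0$. The last equation means $a=1/(1+\tau)$.
\end{proof}

\end{document}
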